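# Low-Rank Attention Requires Locally Bounded Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer maps $Q,K,V\in[-B,B]^{n\times d}$ to $\mathrm{diag}(A\mathbf 1_n)^{-1}AV$, where $A=\exp(QK^\top/d)$. For $d=O(\log n)$ and $B=o(\sqrt{\log n})$, Alman and Song evaluated it in almost linear time by approximating $A$ with a matrix of rank $n^{o(1)}$. At $B=\Theta(\sqrt{\log n})$ they constructed conditionally hard inputs.

We ask which *individual* inputs at this threshold still have a low-rank approximation. The answer depends on the *recall* of $A$, the size of the largest lookup table that its queries and keys implement. For $d=O(\log n)$ and $B=O(\sqrt{\log n})$, we prove the following without any complexity assumption.

- $A$ has an entrywise relative approximation of rank $n^{o(1)}$ if and only if its recall is $n^{o(1)}$. This holds if and only if $A$ can be cut into $n^{o(1)}$ blocks, each a rescaled attention matrix whose queries and keys have root-mean-square entry $o(\sqrt{\log n})$.
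- On all such inputs, one deterministic algorithm computes attention to error $1/\mathrm{poly}(n)$ in time $n^{1+o(1)}$.
- Allowing sparse corrections or hierarchical block structure does not enlarge this class of inputs.

The characterization fails for every $d=\omega(\log n)$.

## 1 Introduction

Transformers compare every query in a sequence with every key, which is expensive on long sequences. A common remedy is *linear attention*, which replaces the $n\times n$ attention matrix by a matrix of low rank. Its best-known weakness is associative recall, the task of returning the value stored under a given key [SIS21, AET+24]. It is easy to see that recall is an obstruction to low rank. This paper asks whether there is any other.

We study the following problem. The functions $\exp$ and $\log$ act entrywise, and $\|M\|_\infty=\max_{i,j}|M_{ij}|$.

**Definition 1.1** (Approximate attention, $\mathsf{AAttC}(n,d,B,\epsilon_a)$ [AS23]). The input is $Q,K,V\in[-B,B]^{n\times d}$. Put $A=\exp(QK^\top/d)$ and $D=\mathrm{diag}(A\mathbf 1_n)$. The task is to find $T$ with $\|T-D^{-1}AV\|_\infty\le\epsilon_a$.

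The algorithm of Alman and Song rests on the following kind of approximation.

**Definition 1.2** (Relative rank). A matrix $\widetilde A$ is an *$(\epsilon,r)$-approximation* of $A$ if it has rank at most $r$ and $|\widetilde A_{ij}-A_{ij}|\le\epsilon A_{ij}$ for all $i,j$. We write $\mathrm{rk}_\epsilon(A)$ for the least such $r$.

For $d=O(\log n)$ and $B=o(\sqrt{\log n})$, they construct a $(1/\mathrm{poly}(n),n^{o(1)})$-approximation by the polynomial method. Their lower bound at $B=\Theta(\sqrt{\log n})$ concerns the worst input. A particular attention matrix could have low rank for reasons unrelated to the size of its entries. This leads to two questions.

- **Q1.** Which attention matrices have low-rank approximations? Are bounded entries the only source of them?
- **Q2.** When such an approximation exists, can it be found in almost linear time?

### 1.1 Our Results

We call $d=O(\log n)$, $B=O(\sqrt{\log n})$ the *critical range*, with arbitrary hidden constants. Asymptotic statements refer to a sequence of inputs indexed by $n$.

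**Definition 1.3** (Recall). A *lookup table* of size $m$ in $A$ is a list of pairs $(i_1,j_1),\dots,(i_m,j_m)$ such that
$$A_{i_sj_s}\ge 10m\cdot A_{i_sj_t}\qquad\text{for all }s\ne t.$$
The *recall* $\mathrm{rec}(A)$ is the largest size of a lookup table in $A$.

In a context consisting of these $m$ keys, each of the $m$ queries gives over 90% of its attention to its own key.

A *block* is a set $I\times J$ with $I,J\subseteq[n]$. We call it *$b$-bounded* if scaling its rows and columns by positive numbers turns that part of $A$ into $\exp(Q'K'^\top/d')$. Here $Q',K'$ must have $d'=O(\log n)$ columns, and each of their rows must have root-mean-square entry at most $b$.

**Theorem 1.4** (Characterization). *In the critical range, the following are equivalent.*

- **(a)** $\mathrm{rec}(A)=n^{o(1)}$.
- **(b)** *$[n]^2$ can be partitioned into $n^{o(1)}$ blocks that are $o(\sqrt{\log n})$-bounded.*
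- **(c)** *$\mathrm{rk}_\epsilon(A)=n^{o(1)}$ for every $\epsilon=1/\mathrm{poly}(n)$.*
- **(d)** $\mathrm{rk}_{1/2}(A)=n^{o(1)}$.
- **(e)** *Some matrix of rank $n^{o(1)}$ approximates $A$ to relative error $1/2$, apart from $n^{o(1)}$ entries in each row and column.*
- **(f)** *$[n]^2$ can be covered by blocks, each with $\mathrm{rk}_{1/2}\le n^{o(1)}$, so that each row and column meets $n^{o(1)}$ blocks. The total number of blocks is unrestricted.*
- **(g)** *For every $\epsilon=1/\mathrm{poly}(n)$, all $V\in[-1,1]^{n\times d}$ can be encoded in $n^{o(1)}$ bits that determine $D^{-1}AV$ to additive error $\epsilon$. The encoding may be nonlinear and may depend on $Q,K$.*

The new implications are (a)⇒(b) and (f)⇒(a). Together with the others they show that recall is the only obstruction to low rank, and that constant relative accuracy can always be raised to inverse-polynomial accuracy. By (b), the conditions are preserved when $Q$ is multiplied by any constant, including a negative one. Condition (e) describes sparse plus low-rank approximations [CDW+21], and (f) describes the block structure of multipole methods [GR87].

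The partition in (b) can be computed quickly, which answers Q2.

**Theorem 1.5** (Upper bound). *A deterministic algorithm (Algorithm 1) solves $\mathsf{AAttC}$ with $\epsilon_a=1/\mathrm{poly}(n)$ on every input in the critical range. Whenever the conditions of Theorem 1.4 hold, it runs in time $n^{1+o(1)}$.*

The method also gives a bound for all values of the parameters.

**Theorem 1.6** (General bound). *Let $n\ge3$, $B\ge1$ and $\ell=\log(60B^2\,\mathrm{rec}(A)\log n)$. Then*
$$\mathrm{rec}(A)\le \mathrm{rk}_{1/2}(A)\le\exp\Big(O\big(d\cdot(\ell/d)^{1/151}\cdot\log(2+B^2/d)\big)\Big).$$

These results are asymptotic, and the constants are far from practical. They characterize low rank and compressibility, and do not give time lower bounds against arbitrary algorithms. For instance, let the queries and keys list all of $\{\pm\sqrt{\log n}\}^{\log_2n}$. A good code gives recall $n^{\Omega(1)}$, yet $A$ is a Kronecker power and can be applied quickly.

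**Related Work.**

The worst-case lower bound of [AS23] was extended to smaller dimension by Gupta, Huang, Saha, Xu and Ye [GHS+25], and to constant error by Haverbeck et al. [HAP+26]. These bounds were stated under SETH. Huang and Chen [HC26] observe that those of [AS23, GHS+25] need only the Orthogonal Vectors Hypothesis, so they survive recently reported refutations of SETH.

Within the critical range, almost linear time is known when $B=o(\sqrt{\log n})$ or $d=o(\log n)$ [AS23, SM26]. Each of these conditions forces recall $n^{o(1)}$, so Theorem 1.5 covers both.

The work closest to Q1 is that of Sui, Zhang and Tang [SZT26]. They bound the rank needed for additive error by a quantity that is invariant under translations and linear changes of basis of the whole input. Their bound is exponential in a retained dimension, and they do not claim that it determines the rank of an individual instance. We use the same symmetries, but separately on each block, and this gives a necessary and sufficient condition.

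Chen et al. [CFI+26] obtain nearly tight worst-case space bounds for streaming attention. They use the recentering of dense caps from data-dependent hashing [AR15], as we do. Lower bounds on rank and memory from lookup tables are standard; see for example [SIS21, CFI+26]. We know of no earlier converse.

### 1.2 Technique Overview

Suppose that, inside a block, the keys vary only within a subspace $H$ and the queries vary only within $H^\perp$, up to a small error. Then a translation and a change of basis make all vectors in the block short, and the polynomial method applies. We want to partition $A$ into a few such blocks. This resembles partitioning a low-rank Boolean matrix into monochromatic rectangles [Lov16], but our entries are real and have no gap to exploit.

We first cluster the queries and the keys separately, following [AR15], until no cluster contains a dense cap. Each cluster lies near the span of its large covariance eigenvectors. If the subspaces of a query cluster and a key cluster are nearly orthogonal outside a few directions, a net in those directions gives the blocks we want.

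The main step shows that in every other case there is an exponentially large lookup table. Overlapping covariances alone guarantee inner products only of order $1/\sqrt d$, and we need a constant. To amplify them, we reveal a random query and a random key gradually through small random tilts. This is a discrete form of stochastic localization [Eld13, CE22]. Without dense caps, the expected covariances survive the release of $\Omega(d)$ bits of information. Driving the two processes with slightly correlated randomness then gives a coupling with constant expected inner product. Independent pairs are nearly orthogonal with overwhelming probability, so samples from the coupling form a table.

For measures with densities, related lower bounds on couplings follow from Fathi's symmetrized transport inequality [Fat18]. Our measures are finitely supported, so that inequality does not apply directly.

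**Roadmap.**

Section 2 collects notation and standard tools. Section 3 constructs the partition and the algorithm. Section 4 proves the lower bounds and completes Theorem 1.4. Section 5 concludes.

## 2 Preliminaries

We use the real-RAM model with unit-cost exponentials, and charge $\mathrm{poly}(d)$ time for the spectral decomposition of a $d\times d$ matrix. Logarithms are natural, and $n\ge3$, $B\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the trace norm, and $P_E$ for the orthogonal projection onto $E$.

All distributions have finite support. A distribution $\mu$ on $\mathbb R^d$ has mean $\bar\mu$ and second moment matrix $M_\mu=\mathbb E_\mu[xx^\top]$.

The vectors $x_i=Q_i/(B\sqrt d)$ and $y_j=K_j/(B\sqrt d)$ lie in the unit ball, and
$$A_{ij}=\exp(B^2\langle x_i,y_j\rangle).$$
We use only this representation. Without changing $A$, we can increase $d$ by appending zeros and increase $B$ by shrinking the vectors. **In the critical range we therefore assume $B^2=d=\Theta(\log n)$.**

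### 2.1 The Polynomial Method

We need the construction of [AS23] in the following form.

**Lemma 2.1.** *Let $x_i,y_j$ lie in the unit ball of $\mathbb R^d$, let $g\ge1$ be an integer, and put $r=\binom{d+g}{g}$.*

1. *If $f$ is a polynomial of degree at most $g$, a rank-$r$ factorization of $[f(\langle x_i,y_j\rangle)]$ can be computed in time $nr\,\mathrm{poly}(d,g)$.*
2. *For $L>0$, this gives an $(\epsilon,r)$-approximation of $[\exp(L\langle x_i,y_j\rangle)]$ with $\epsilon=e^L(eL/g)^g$. In particular, $\epsilon\le1/2$ if $g\ge e^3L$.*
3. *If $d=O(\log n)$ and $L=o(\log n)$, some $g=o(\log n)$ gives $r=n^{o(1)}$ and $\epsilon=n^{-\omega(1)}$.*

*Proof.* For (1), expand into monomials in the coordinates of $x_i$. For (2), the Taylor polynomial of degree $g-1$ has relative error at most $e^LL^g/g!$ on $[-L,L]$. For (3), write $L=\lambda\log n$ and take $g=\lceil\log n/\sqrt{\log(1/\lambda)}\rceil$. For large $n$ we have $eL/g\le\sqrt\lambda$, so $\epsilon\le n^{\lambda-\frac12\sqrt{\log(1/\lambda)}}$. ∎

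Let $\widetilde A$ have relative error $\epsilon\le1/2$, and put $\widetilde D=\mathrm{diag}(\widetilde A\mathbf 1_n)$. Each normalized weight has relative error at most $2\epsilon/(1-\epsilon)$, so
$$\|\widetilde D^{-1}\widetilde AV-D^{-1}AV\|_\infty\le4\epsilon\|V\|_\infty. \tag{1}$$

### 2.2 Nets, Subspaces and Fidelity

For $\delta\le1$, any subset of the unit ball of a $k$-dimensional normed space can be divided into at most $(5/\delta)^k$ classes of diameter at most $\delta$. A greedily chosen $\delta/2$-net does this.

For subspaces $E,H$ and $\kappa>0$, let $Z=Z_\kappa(E,H)\subseteq E$ be the span of the right singular vectors of $P_HP_E$ with singular value above $\kappa$. For every $u$ we have $\kappa\|P_Zu\|\le\|P_HP_Eu\|\le\|P_Zu\|+\kappa\|u\|$. Hence
$$\|P_Hu\|\le\|P_{E^\perp}u\|+\|P_Zu\|+\kappa\|u\|, \tag{2}$$
$$\kappa\|P_Zu\|\le\|P_Hu\|+\|P_{E^\perp}u\|. \tag{3}$$

The *fidelity* of positive semidefinite $d\times d$ matrices is $\Phi(M,N)=\|M^{1/2}N^{1/2}\|_*$. It is symmetric in $M$ and $N$.

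**Lemma 2.2.** *For $M,N,R\succeq0$, we have $\Phi(M,N)^2\le d\cdot\mathrm{tr}(MN)$ and*
$$\Phi(M,N)\le\Phi(M+R,N)\le\Phi(M,N)+\sqrt{\mathrm{tr}R\cdot\mathrm{tr}N}.$$

*Proof.* The first claim is Cauchy–Schwarz on the singular values. For the second, stack $M^{1/2}N^{1/2}$ on top of $R^{1/2}N^{1/2}$. The result has Gram matrix $N^{1/2}(M+R)N^{1/2}$, so its trace norm is $\Phi(M+R,N)$. This is at least the trace norm of the top half and at most the sum for the two halves. Finally, $\|R^{1/2}N^{1/2}\|_*\le\sqrt{\mathrm{tr}R\cdot\mathrm{tr}N}$. ∎

## 3 Attention Algorithm

Section 3.1 defines the two outcomes of our dichotomy. Sections 3.2 and 3.3 construct the clusters. Sections 3.4 and 3.5 extract a table from two overlapping clusters. Section 3.6 states the dichotomy, and Sections 3.7 and 3.8 derive the upper bounds.

### 3.1 Split Blocks and Biased Tables

**Definition 3.1.** A block $I\times J$ is *$\delta$-split* if there is a subspace $H$ such that
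$$\|P_H(x_i-x_{i'})\|\le\delta\quad\text{and}\quad\|P_{H^\perp}(y_j-y_{j'})\|\le\delta$$
for all $i,i'\in I$ and $j,j'\in J$.

**Lemma 3.2.** *On a $\delta$-split block we can write $\langle x_i,y_j\rangle=a_i+b_j+4\delta\langle x_i',y_j'\rangle$ with $x_i',y_j'$ in the unit ball of $\mathbb R^d$. Given $H$, this takes time $n\,\mathrm{poly}(d)$.*

*Proof.* Fix $(i_0,j_0)$ in the block, and put $u_i=x_i-x_{i_0}$ and $v_j=y_j-y_{j_0}$. Then $\langle x_i,y_j\rangle=\langle x_i,y_{j_0}\rangle+\langle x_{i_0},v_j\rangle+\langle u_i,v_j\rangle$. Take
$$x_i'=\frac1{\sqrt2}\Big(\frac{P_Hu_i}{\delta}+\frac{P_{H^\perp}u_i}{2}\Big),\qquad y_j'=\frac1{\sqrt2}\Big(\frac{P_Hv_j}{2}+\frac{P_{H^\perp}v_j}{\delta}\Big).$$
Both have norm at most $1$, and $\langle x_i',y_j'\rangle=\langle u_i,v_j\rangle/(4\delta)$. ∎

We also need a notion of table that is unaffected by adding constants to rows and columns.

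**Definition 3.3.** A *biased table* of size $m$ and margin $\gamma$ in a real matrix $S$ consists of pairs $(i_s,j_s)$ and numbers $h_s$, for $s\in[m]$, such that
$$S_{i_sj_s}-h_s\ge S_{i_sj_t}-h_t+\gamma\qquad\text{for all }s\ne t.$$

**Lemma 3.4.** *If $\ell\ge\log(60B^2\,\mathrm{rec}(A))$, then $\log A$ has no biased table of size at least $e^\ell$ and margin $\ell$. The same holds with any submatrix in place of $A$.*

*Proof.* Suppose there is one. The entries of $\log A$ lie in $[-B^2,B^2]$, so $h_s-h_t\le2B^2$ for all $s,t$. Some unit interval therefore contains at least $e^\ell/(3B^2)\ge\mathrm{rec}(A)+1$ of the $h_s$. For distinct $s,t$ among them,
$$A_{i_sj_s}/A_{i_sj_t}\ge e^{\ell-1}\ge10(\mathrm{rec}(A)+1).$$
This gives a lookup table of size $\mathrm{rec}(A)+1$, a contradiction. ∎

### 3.2 Diffuse Distributions

**Definition 3.5.** Let $p\ge2$ be even and $0<w<1$. A distribution $\mu$ on the unit ball is *$(p,w)$-diffuse* if $\mathbb E\langle x,x'\rangle^p\le w^p$ for independent $x,x'\sim\mu$.

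**Lemma 3.6.** *Let $\mu,\nu$ be $(p,w)$-diffuse.*

1. *We have $|\langle\bar\mu,\bar\nu\rangle|\le w$. For independent $x\sim\mu$ and $y\sim\nu$, we have $\Pr[\langle x,y\rangle>3w]\le e^{-p}$.*
2. *Every distribution $\mu'$ on the support of $\mu$ satisfies $\|\bar\mu'\|^2\le3w+(2\,\mathrm{KL}(\mu'\|\mu)+1)/p$.*

*Proof.* Diffuseness says that $\|\mathbb E x^{\otimes p}\|^2\le w^p$. Hence $\mathbb E\langle x,y\rangle^p=\langle\mathbb Ex^{\otimes p},\mathbb Ey^{\otimes p}\rangle\le w^p$. Part (1) follows from the inequalities of Jensen and Markov.

For (2), let $\mathcal E$ be the event $\langle x,x'\rangle>3w$. By (1), $\mu^{\otimes2}(\mathcal E)\le e^{-p}$. Apply the variational inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$ with $f=p\mathbf 1_{\mathcal E}$. This gives
$$p\cdot\mu'^{\otimes2}(\mathcal E)\le2\,\mathrm{KL}(\mu'\|\mu)+\log2.$$
Finally, $\|\bar\mu'\|^2=\mathbb E_{\mu'^{\otimes2}}\langle x,x'\rangle\le3w+\mu'^{\otimes2}(\mathcal E)$. ∎

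### 3.3 Clustering

Call $\eta>0$ *admissible* if $\eta\le2^{-10}$ and $\eta^{150}d\ge1$. For admissible $\eta$, put
$$w_1=\eta^{10},\qquad w_2=\eta^{73},\qquad\Lambda=\eta^{-\eta d}\log n.$$
For $k=1,2$, fix an even integer $p_k\in[\eta w_k^2d,\,2\eta w_k^2d]$. One exists because $\eta^{147}d\ge2$. Call a distribution *$\eta$-diffuse* if it is both $(p_1,w_1)$-diffuse and $(p_2,w_2)$-diffuse. Note that $d\le\Lambda^{O(1)}$.

**Lemma 3.7.** *Let $\eta$ be admissible. Any list of at most $n$ points $x_i$ in the unit ball can be partitioned, in time $n\Lambda^{O(1)}$, into $\Lambda^{O(1)}$ clusters. Each cluster $I$ comes with a center $c$, a subspace $E$, and an $\eta$-diffuse distribution $\mu$ supported on the translated input points $x_i-c$, such that*
$$M_\mu\succeq\frac{\eta^2}{2d}P_E\qquad\text{and}\qquad\|P_{E^\perp}(x_i-c)\|\le\eta\quad\text{for all }i\in I.$$

*Proof.* We extract one cluster at a time. Start with $c=0$, and let $W$ be the set of unassigned indices. Throughout, $\mu$ is the law of $x_i-c$ for uniform $i\in W$, and we maintain $\|x_i-c\|\le1$ on $W$.

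Suppose $\mu$ is not $(p,w)$-diffuse for one of the two parameter pairs. Then some $z=x_{i'}-c$ with $i'\in W$ has $\mathbb E_{i\in W}\langle x_i-c,z\rangle^p>w^p$. So at least a $w^p-(w/2)^p\ge\frac34w^p$ fraction of $W$ has $|\langle x_i-c,z\rangle|\ge w/2$. After possibly negating $z$, at least a $(w/2)^p$ fraction has $\langle x_i-c,z\rangle\ge w/2$.

Restrict $W$ to these indices, and move the center to $c+\frac w2z$. Every surviving point satisfies
$$\|x_i-c-\tfrac w2z\|^2\le\|x_i-c\|^2-w^2/4.$$
Repeat until $\mu$ is $\eta$-diffuse. Squared distances are nonnegative, so the steps taken satisfy $\sum w^2\le4$. Thus $\sum p\le8\eta d$, and $W$ retains at least a $(w_2/2)^{8\eta d}\ge\eta^{592\eta d}$ fraction of the unassigned indices.

Let $E$ be spanned by the eigenvectors of $M_\mu$ with eigenvalue at least $\eta^2/(2d)$. Then $\mathbb E_\mu\|P_{E^\perp}x\|^2\le\eta^2/2$. So at least half of $W$ satisfies $\|P_{E^\perp}(x_i-c)\|\le\eta$, and these indices form $I$. After $O(\eta^{-592\eta d}\log n)$ extractions, no index remains.

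Each extraction takes $O(d)$ steps. A step needs the row sums of the matrices $[\langle x_i-c,x_{i'}-c\rangle^{p_k}]$. By Lemma 2.1(1) and $p_k\le2\eta d$, these take time $n\Lambda^{O(1)}$. ∎

### 3.4 From Overlapping Covariances to a Coupling

**Lemma 3.8.** *Let $\mu,\nu$ be $(p,w)$-diffuse, and let $\tau\le d$ be a positive integer. Suppose that*
$$\beta\ge3w+(\tau+1)/p\qquad\text{and}\qquad\Phi(M_\mu,M_\nu)\ge3\sqrt\beta.$$
*Then some coupling of $\mu$ and $\nu$ satisfies*
$$\mathbb E\langle x,y\rangle\ge\langle\bar\mu,\bar\nu\rangle+\frac{\beta\tau^2}{64d^2}.$$

*Proof.* **Step 1: random tilts.** Put $N=\tau d$. Let $z_1,\dots,z_N$ be independent and uniform on $\{\pm e_1/2,\dots,\pm e_d/2\}$. Thus $\mathbb Ez_k=0$ and $\mathbb Ez_kz_k^\top=\mathrm{Id}/(4d)$. Define $\mu_0=\mu$ and
$$\mu_k(x)=\mu_{k-1}(x)\big(1+\langle x-\bar\mu_{k-1},z_k\rangle\big).$$
The multiplier is nonnegative and has mean $1$ under $\mu_{k-1}$, so $\mu_k$ is a probability distribution. The sequence is a martingale, and in particular $\mathbb E\mu_k=\mu$. Writing $\Sigma_k$ for the covariance of $\mu_k$, we have
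$$\bar\mu_k=\bar\mu_{k-1}+\Sigma_{k-1}z_k. \tag{4}$$
Define $\nu_k$ from $\nu$ in the same way.

**Step 2: the expected covariances still overlap.** We have
$$\mathrm{KL}(\mu_k\|\mu)=\mathrm{KL}(\mu_k\|\mu_{k-1})+\sum_x\mu_k(x)\log\frac{\mu_{k-1}(x)}{\mu(x)}.$$
Averaged over $z_k$, the last sum equals $\mathrm{KL}(\mu_{k-1}\|\mu)$. The first term is at most the $\chi^2$-divergence $z_k^\top\Sigma_{k-1}z_k$, whose average is at most $1/(4d)$. Hence $\mathbb E\,\mathrm{KL}(\mu_k\|\mu)\le\tau/4$ for all $k\le N$, and likewise for $\nu$. Lemma 3.6(2) gives
$$\mathbb E\|\bar\mu_k\|^2\le\beta,\qquad\mathbb E\|\bar\nu_k\|^2\le\beta. \tag{5}$$

Let $C_k=\mathbb E\Sigma_k$, and let $C_k'$ be the corresponding matrix for $\nu$. Then $M_\mu=C_k+\mathbb E[\bar\mu_k\bar\mu_k^\top]$, and the last matrix has trace at most $\beta$. The same holds for $\nu$. All these matrices have trace at most $1$, so Lemma 2.2 gives
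$$\Phi(C_k,C_k')\ge\Phi(M_\mu,M_\nu)-2\sqrt\beta\ge\sqrt\beta,\qquad\text{and so}\qquad\mathrm{tr}(C_kC_k')\ge\beta/d. \tag{6}$$

**Step 3: correlating the processes.** Put $\rho=\tau/(8d)$. Independently for each $k$, let $z_k'$ equal $z_k$ with probability $\rho$ and be a fresh sample otherwise. Given $z$ and $z'$, draw $x\sim\mu_N(z)$ and $y\sim\nu_N(z')$ independently. This is a coupling of $\mu$ and $\nu$.

Write $f(z)=\bar\mu_N(z)$ and $g(z)=\bar\nu_N(z)$. Let $f^S,g^S$, for $S\subseteq[N]$, be their orthogonal (Efron–Stein) components. The noise formula [OD14, Chapter 8], applied to each coordinate, gives
$$\mathbb E\langle x,y\rangle=\mathbb E\langle f(z),g(z')\rangle=\sum_{S\subseteq[N]}\rho^{|S|}\,\mathbb E\langle f^S(z),g^S(z)\rangle.$$
The empty set contributes $\langle\bar\mu,\bar\nu\rangle$.

For the singletons, (4) gives $f=\bar\mu+\sum_l\Sigma_{l-1}z_l$. If $l\ne k$, then $z_l$ has mean zero and is independent of $(\Sigma_{l-1},z_k)$. Also, $\Sigma_{k-1}$ is independent of $z_k$. Therefore
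$$f^{\{k\}}=\mathbb E[f\mid z_k]-\bar\mu=C_{k-1}z_k,\qquad g^{\{k\}}=C_{k-1}'z_k.$$
By (6), each singleton contributes $\rho\,\mathrm{tr}(C_{k-1}C_{k-1}')/(4d)\ge\rho\beta/(4d^2)$.

By orthogonality, Cauchy–Schwarz and (5), the sets with $|S|\ge2$ contribute at least $-\rho^2\beta$ in total. Summing,
$$\mathbb E\langle x,y\rangle-\langle\bar\mu,\bar\nu\rangle\ge\frac{\rho\beta\tau}{4d}-\rho^2\beta=\frac{\beta\tau^2}{64d^2}.\qquad∎$$

### 3.5 From a Coupling to a Table

**Lemma 3.9.** *Let $\eta$ be admissible, and let $\mu,\nu$ be $\eta$-diffuse with $\Phi(M_\mu,M_\nu)\ge\eta^4/2$. Then their supports contain points $u_1,\dots,u_m$ and $v_1,\dots,v_m$, respectively, with $m\ge\exp(\eta^{150}d)$ and*
$$\langle u_s,v_s\rangle\ge\langle u_s,v_t\rangle+\eta^{73}\qquad\text{for all }s\ne t.$$

*Proof.* Apply Lemma 3.8 with $(p,w)=(p_1,w_1)$, $\beta=\eta^9$ and $\tau=\lceil\eta^{31}d\rceil$. Since $p_1\ge\eta^{21}d$ and $\tau+1\le3\eta^{31}d$, its hypotheses hold:
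$$3w_1+(\tau+1)/p_1\le6\eta^{10}\le\beta,\qquad3\sqrt\beta\le\eta^4/2.$$
Put $\gamma=\eta^{72}$. Lemma 3.6(1) gives $\langle\bar\mu,\bar\nu\rangle\ge-w_2$, so the coupling satisfies
$$\mathbb E\langle x,y\rangle\ge\eta^{71}/64-\eta^{73}\ge2\gamma.$$
Since $\langle x,y\rangle\le1$, the event $\langle x,y\rangle\ge\gamma$ has probability at least $\gamma$. Condition on it. The new marginals are pointwise at most $\mu/\gamma$ and $\nu/\gamma$.

Put $\ell=\eta^{150}d\ge1$, and draw $m=\lceil e^\ell\rceil$ independent pairs $(u_s,v_s)$ from the conditioned coupling. For $s\ne t$, the points $u_s$ and $v_t$ are independent. By Lemma 3.6(1) and $p_2\ge\ell/\eta^3$, the probability that some $s\neq t$ has $\langle u_s,v_t\rangle>3w_2$ is at most
$$m^2\gamma^{-2}e^{-p_2}\le\exp\big(4\ell+144\log(1/\eta)-\ell/\eta^3\big)<1.$$
Hence some outcome has margin at least $\gamma-3w_2\ge\eta^{73}$. ∎

### 3.6 Key Lemma

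**Lemma 3.10** (Dichotomy). *Let $\eta$ be admissible, and let $(x_i),(y_j)$ be lists of at most $n$ points in the unit ball of $\mathbb R^d$. In time $n\Lambda^{O(1)}$, a deterministic algorithm does one of the following.*

- *It partitions the pairs $(i,j)$ into $\Lambda^{O(1)}$ blocks that are $5\eta$-split, and outputs their subspaces.*
- *It reports failure. In this case $[\langle x_i,y_j\rangle]$ has a biased table of size at least $\exp(\eta^{150}d)$ and margin $\eta^{73}$.*

*Proof.* Cluster both lists by Lemma 3.7. Consider each query cluster $(I,c,E,\mu)$ together with each key cluster $(J,c',F,\nu)$, and compute $Z=Z_\eta(E,F)$.

**Case 1:** $\dim Z\le\eta d$. Divide $I$ into at most $(5/\eta)^{\eta d}$ classes on which the points $P_Zx_i$ have diameter at most $\eta$. For $i,i'$ in one class $I'$, inequality (2) gives
$$\|P_F(x_i-x_{i'})\|\le2\eta+\eta+2\eta=5\eta.$$
Also $\|P_{F^\perp}(y_j-y_{j'})\|\le2\eta$ on $J$. So $I'\times J$ is $5\eta$-split, with $H=F$.

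**Case 2:** $\dim Z>\eta d$. Report failure. Here $\|P_FP_E\|_*\ge\eta^2d$, so the monotonicity in Lemma 2.2 gives
$$\Phi(M_\mu,M_\nu)\ge\frac{\eta^2}{2d}\|P_FP_E\|_*\ge\frac{\eta^4}2.$$
Lemma 3.9 gives a table of the required size and margin in $[\langle x_i-c,y_j-c'\rangle]$. This matrix differs from $[\langle x_i,y_j\rangle]$ only by row and column constants. ∎

### 3.7 Main Upper Bound

Say that a block has *scale* $L$ if, on that block,
$$\log A_{ij}=a_i+b_j+L\langle x_i',y_j'\rangle$$
for some vectors $x_i',y_j'$ in the unit ball of $\mathbb R^d$. It then also has every larger scale. When $d=O(\log n)$, a block of scale $L$ is $\sqrt L$-bounded.

**Theorem 3.11.** *Let $\eta$ be admissible, and put $R=1+\lceil\log_2\max(1,B^2/d)\rceil$. In time $n\Lambda^{O(R)}$, a deterministic algorithm either fails, or partitions $[n]^2$ into $\Lambda^{O(R)}$ blocks of scale $20\eta d$ and outputs their representations. It does not fail if*
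$$\eta^{150}d\ge\log(60B^2\,\mathrm{rec}(A)). \tag{7}$$

*Proof.* We run $R$ rounds. At the start of round $k$, every block has scale $L=2^{R-k}d$. For $k=1$ this holds for the single block $[n]^2$.

In each round, apply Lemma 3.10 to the vectors representing each block. By Lemma 3.2, the resulting sub-blocks have scale $20\eta L\le L/2$. The last round starts at scale $d$ and ends at scale $20\eta d$. Each round multiplies the number of blocks by $\Lambda^{O(1)}$, which gives the count and the running time.

Put $\ell=\eta^{150}d$. A failure gives a biased table in $\log A$ of size at least $e^\ell$ and margin $\eta^{73}L\ge\ell$. Under (7), Lemma 3.4 rules this out. ∎

**Algorithm 1.** The input is $Q,K,V,\epsilon_a$. Put $\epsilon=\min(1/2,\epsilon_a/(4B))$.

1. Run Theorem 3.11 for the admissible powers of two $\eta$ in increasing order, and stop at the first success. If there is none, compute attention directly and return it.
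2. Put $L=20\eta d$, and take the least $g\ge1$ with $e^L(eL/g)^g\le\epsilon$.
3. Apply Lemma 2.1(2) to each block. Multiply the rows of the two factors by $e^{a_i}$ and $e^{b_j}$, and extend them by zero outside the block.
4. Concatenate these factors into $U_1$ and $U_2$.
5. Return $\mathrm{diag}\big(U_1(U_2^\top\mathbf 1_n)\big)^{-1}U_1(U_2^\top V)$.

### 3.8 Proofs of Theorems 1.5 and 1.6

*Proof of Theorem 1.5.* The blocks are disjoint, so $U_1U_2^\top$ approximates $A$ to relative error $\epsilon$. By (1), the output is always correct.

Suppose $\mathrm{rec}(A)=n^{o(1)}$. Since $B^2=d=\Theta(\log n)$, we have $R=1$, and (7) holds for some power of two $\eta=o(1)$. Step 1 stops at or before this value, after $O(\log d)$ attempts. Every attempt has $\Lambda=n^{o(1)}$. We obtain $n^{o(1)}$ blocks of scale $o(\log n)$. By Lemma 2.1(3), $U_1$ and $U_2$ have $n^{o(1)}$ columns, and the total time is $n^{1+o(1)}$. ∎

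*Proof of Theorem 1.6.* The lower bound is Lemma 4.1 below. For the upper bound, put $\eta=(\ell/d)^{1/150}$.

If $\eta\le2^{-10}$, then $\eta$ is admissible and satisfies (7). Apply Theorem 3.11, and then Lemma 2.1(2) with $g=\lceil20e^3\eta d\rceil$. This gives rank $\Lambda^{O(R)}$. Since $\log\log n\le\ell\le\eta d$, we have
$$\log\Lambda=O(\eta d\log(1/\eta))=O\big(d(\ell/d)^{1/151}\big).$$

If $\eta>2^{-10}$, divide the queries into classes of diameter $\min(1,d/B^2)$. Each class forms a block of scale $d$ with the set of all keys. Lemma 2.1(2) then gives total rank $\exp(O(d\log(2+B^2/d)))$, which is within the stated bound. ∎

## 4 Lower Bounds

Section 4.1 records the standard consequences of a lookup table. Section 4.2 shows that a large table also rules out sparse and hierarchical approximations. Section 4.3 completes the characterization, and Section 4.4 shows that it fails in higher dimension.

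### 4.1 Rank and Memory

**Lemma 4.1.** *We have $\mathrm{rk}_{1/2}(A)\ge\mathrm{rec}(A)$. Moreover, any encoding of $V\in[-1,1]^{n\times d}$ that determines $D^{-1}AV$ to error $e^{-2B^2}/(2n)$ needs at least $\mathrm{rec}(A)$ bits.*

*Proof.* Take a lookup table of size $m$. In any approximation with relative error $1/2$, the corresponding $m\times m$ submatrix is strictly diagonally dominant, and so is invertible.

For the second claim, put arbitrary signs $\sigma_t$ at the positions $(j_t,1)$ of $V$, and zeros elsewhere. Every entry of $D^{-1}A$ is at least $e^{-2B^2}/n$. So the output at $(i_s,1)$ has sign $\sigma_s$ and magnitude at least $0.9e^{-2B^2}/n$. The encoding therefore determines all $m$ signs. ∎

### 4.2 Sparse and Hierarchical Approximations

A sparse correction can remove the diagonal of any one table, so Lemma 4.1 does not suffice here. We show that one large table forces enough others that no such correction removes them all.

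**Theorem 4.2.** *In the critical range, condition (f) of Theorem 1.4 implies $\mathrm{rec}(A)=n^{o(1)}$.*

*Proof.* Let $r=n^{o(1)}$ bound both the relative ranks of the blocks and the number of blocks meeting a row or column. Suppose that, for some constant $\alpha>0$ and infinitely many $n$, there is a lookup table of size $m\ge n^\alpha$. Its rows are distinct, and so are its columns, so we may relabel to get $i_s=j_s=s$.

The table inequalities for $(s,t)$ and $(t,s)$ give $B^2\langle x_s-x_t,y_s-y_t\rangle\ge2\log(10m)$. Hence there is a constant $\gamma>0$ with
$$\langle x_s-x_t,y_s-y_t\rangle\ge\gamma\qquad\text{for all distinct }s,t\in[m]. \tag{8}$$

**Step 1: every subset contains a large split block.** We claim that there are $\delta=o(1)$ and $\theta=n^{-o(1)}$ with the following property. For every nonempty $W\subseteq[m]$, some $\delta$-split block $I\times J\subseteq W\times W$ has $|I|,|J|\ge\theta|W|$.

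Restrict the cover to $W\times W$. Blocks with fewer than $|W|/(2r)$ columns cover less than half of each row. Blocks with fewer than $|W|/(2r)$ rows cover less than half of each column. So some block has both sides at least $|W|/(2r)$.

By Lemma 4.1, this block has recall at most $r$. Apply Lemma 3.10 to it, with $\eta=o(1)$ defined by $\eta^{150}d=\log(60B^2r)$. Since $B^2=d$, Lemma 3.4 rules out failure. The largest of the resulting $n^{o(1)}$ sub-blocks proves the claim, with $\delta=5\eta$.

**Step 2: shrinking two subspaces.** Fix a constant $\kappa\in(0,1)$ so small that $12\kappa<\gamma$ and $(5/\kappa)^{2\kappa d}\le n^{\alpha/2}$. We maintain a set $W\subseteq[m]$, subspaces $E,F$, and a number $\rho\ge\delta$ such that
$$\|P_{E^\perp}(x_s-x_t)\|\le\rho,\qquad\|P_{F^\perp}(y_s-y_t)\|\le\rho\qquad\text{for all }s,t\in W.$$
Initially $W=[m]$, $E=F=\mathbb R^d$ and $\rho=\delta$.

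Take a block $I\times J$ from Step 1, with subspace $H$. Put $Z=Z_\kappa(E,H)$ and $Z'=Z_\kappa(F,H^\perp)$. By (3), we have $\|P_Z(x_s-x_t)\|\le2\rho/\kappa$ on $I$ and $\|P_{Z'}(y_s-y_t)\|\le2\rho/\kappa$ on $J$.

- If $\dim Z>\kappa d$, replace $(W,E,\rho)$ by $(I,\,E\cap Z^\perp,\,3\rho/\kappa)$ and repeat.
- Otherwise, if $\dim Z'>\kappa d$, replace $(W,F,\rho)$ by $(J,\,F\cap Z'^\perp,\,3\rho/\kappa)$ and repeat.

Each replacement preserves the invariant and lowers $\dim E+\dim F$ by more than $\kappa d$. So the process stops after at most $2/\kappa$ replacements. At that point $|W|\ge n^{\alpha-o(1)}$, $\rho=o(1)$, and both $Z$ and $Z'$ have dimension at most $\kappa d$.

**Step 3: the contradiction.** For large $n$ we have $|W|>(5/\kappa)^{2\kappa d}$. By the net bound, there are distinct $s,t\in W$ for which $u=x_s-x_t$ and $v=y_s-y_t$ satisfy $\|P_Zu\|\le\kappa$ and $\|P_{Z'}v\|\le\kappa$. By (2), both $\|P_Hu\|$ and $\|P_{H^\perp}v\|$ are at most $\rho+3\kappa$. Therefore
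$$\langle u,v\rangle=\langle P_Hu,v\rangle+\langle u,P_{H^\perp}v\rangle\le4\rho+12\kappa.$$
For large $n$ this is less than $\gamma$, contradicting (8). ∎

### 4.3 Proof of Theorem 1.4

The proof of Theorem 1.5 establishes (a)⇒(b). Applying Lemma 2.1(3) to each block gives (b)⇒(c). The implications (c)⇒(d)⇒(e) are immediate, and (f)⇒(a) is Theorem 4.2.

For (e)⇒(f), suppose each row and column has at most $r=n^{o(1)}$ exceptional entries. Cover these by $1\times1$ blocks. To cover the other entries, put each column in $J$ independently with probability $1/(r+1)$, and let $I$ consist of the rows with no exceptional entry in $J$. The low-rank approximation is valid throughout $I\times J$. Each non-exceptional entry is covered with probability at least $1/(e(r+1))$, so $O((r+1)\log n)$ such blocks suffice.

For (c)⇒(g), take an $(\epsilon/8,r)$-approximation $\widetilde A$. The matrix $\widetilde D^{-1}\widetilde A$ is row-stochastic and has rank at most $r$. So each column of $\widetilde D^{-1}\widetilde AV$ lies in the $\ell_\infty$ unit ball of a fixed space of dimension at most $r$. Specifying that column to error $\epsilon/2$ takes $O(r\log(10/\epsilon))$ bits. By (1), the total error is at most $\epsilon$.

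Finally, (g)⇒(a) follows from Lemma 4.1, because $e^{-2B^2}/(2n)\ge1/\mathrm{poly}(n)$. ∎

### 4.4 The Dimension Bound Is Necessary

**Proposition 4.3.** *For every $d=\omega(\log n)$, there are inputs with $B=o(\sqrt{\log n})$ and $\mathrm{rec}(A)=n^{o(1)}$, but $\mathrm{rk}_{n^{-3}}(A)=n^{1-o(1)}$.*

*Proof.* Choose a power of two $q\to\infty$ with $q\le\min(d/\log n,\log n)$. Put $k=\lfloor\log n/\log q\rfloor$, so that $k=o(\log n)$ and $qk\le d$ for large $n$.

For $a\in[q]^k$, concatenate rows $a_1,\dots,a_k$ of a $q\times q$ Hadamard matrix and multiply by $\sqrt{k\log2}$. Use these vectors as both queries and keys. To reach dimension $d$, repeat all coordinates $\lfloor d/(qk)\rfloor$ times, pad with zeros, and rescale by at most $\sqrt2$. To reach length $n$, repeat vectors. On the $q^k\ge n/q$ distinct vectors,
$$A_{ab}=2^{|\{t\,:\,a_t=b_t\}|},\qquad\text{that is,}\qquad A=(\mathbf 1_q\mathbf 1_q^\top+\mathrm{Id})^{\otimes k}.$$
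All entries lie in $[1,2^k]$, so $\mathrm{rec}(A)\le2^k=n^{o(1)}$. The least singular value of the Kronecker power is $1$. A relative error of $n^{-3}$ changes it by at most $2^k/n^2<1$ in operator norm. Every such approximation therefore has rank at least $q^k$. ∎

## 5 Conclusion

In the critical range, an attention matrix either contains a lookup table of polynomial size or reduces, block by block, to the bounded-entry case. The polynomial method, preceded by a partition, therefore handles every input that has a subpolynomial-rank approximation with entrywise relative error.

Two questions remain. The first is whether Theorem 1.4 holds for $d=O(\log n)$ and arbitrarily large $B$, where Theorem 1.6 loses a factor $\log(2+B^2/d)$ in the exponent. The second is to find the best exponent in Theorem 1.6, since we have not optimized $1/151$.
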